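\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}_d}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\DeclareMathOperator{\tr}{tr}

\title{When Every Subspace Is Pareto Fair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pareto fair PCA accepts an $r$-dimensional subspace of $\R^d$ if no other subspace dominates it in total reconstruction loss and in the pairwise disparity errors of $k$ sensitive groups. We ask how many groups it takes before this criterion rejects nothing. If the group covariances are drawn independently from any law with a density, we show that eventually every subspace is Pareto fair, including the one with the largest loss. For heterogeneous Gaussian groups we locate the collapse sharply, for any strength of a shared signal. A given subspace becomes Pareto fair at $k\sim r(d-r)$, and all subspaces become Pareto fair at $k\sim 2r(d-r)$. The second threshold rests on a result of independent interest: for every $r\le d/2$ and fixed $\delta>0$, with probability tending to one, $(2-\delta)r(d-r)$ real Gaussian measurements fail to distinguish all projections of rank $r$.
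\end{abstract}

\section{Introduction}

Learning systems are increasingly expected to serve many demographic groups at once. Their interests conflict with one another and with overall accuracy, and Pareto optimality is an attractive way to handle the conflict because it needs no weights. Its value depends on how much it excludes. If nearly every model is Pareto optimal, then a certificate of Pareto optimality says little about the model that carries it.

For dimension reduction, this approach was introduced by \citet{kamani}. The disparity error of a group is the loss it suffers on a shared subspace beyond the loss on its own best subspace. To equalize these errors, Kamani et al.\ make the gap between each pair of groups a separate objective, next to the total reconstruction loss. They call an undominated subspace Pareto fair. A main attraction of the formulation is that it extends to any number $k$ of groups without enlarging the target dimension $r$. Large values of $k$ arise as soon as several sensitive features are crossed.

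In this paper we ask: \emph{how many groups does it take before every subspace is Pareto fair?} Counting the $1+\binom k2$ objectives does not settle this, since they are all functions of $k$ numbers. Nor is it enough that the groups agree about which subspaces are useless, since what they share cancels from the gaps. The answer is governed by
\[
N=r(d-r),
\]
the dimension of the set of $r$-dimensional subspaces of $\R^d$. It is summarized in Table~\ref{tab}.

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|}
\hline
Number of groups & A given subspace is Pareto fair & All subspaces are Pareto fair\\ \hline
$k\le N$ & $0$ & $0$\\ \hline
$(1+\delta)N\le k\le(2-\delta)N$ & $\to1$ & $\to0$\\ \hline
$k\ge(2+\delta)N$ & $\to1$ & $\to1$\\ \hline
\end{tabular}
\caption{Probabilities for heterogeneous Gaussian groups (Section~\ref{sec:model}), as $d\to\infty$ with $\delta>0$ fixed. The target dimension $r$ may grow with $d$.}\label{tab}
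\end{table}

\paragraph{Contributions}
\begin{itemize}
\item For independent groups from any law with a density, we show that the Pareto frontier eventually contains every subspace (Theorem~\ref{thm:any}).
\item For heterogeneous Gaussian groups, we prove sharp thresholds at $N$ and $2N$ groups (Theorems~\ref{thm:one} and~\ref{thm:all}).
\item We show that asymptotically $2N$ real Gaussian measurements are necessary to distinguish all projections of rank $r$, for every $r\le d/2$ (Theorem~\ref{thm:collide}). This matches the classical sufficient number.
\item We show that pairwise and single disparity errors can behave very differently. A subspace can be Pareto fair for the former while retaining a vanishing share of what every group could have had from one common subspace (Corollary~\ref{cor}).
\end{itemize}

\section{Related Work}

\citet{samadi} minimize the largest disparity error by semidefinite programming. \citet{tanti} reduce the number of extra dimensions that this requires, and \citet{shen} exploit hidden convexity for two groups. The multi-objective formulation of \citet{kamani}, which \citet{zhou} carry over to canonical correlation analysis, comes with guarantees of convergence to Pareto stationary points. We know of no earlier result on the size of its Pareto set. That equalizing outcomes can hurt every group is known as levelling down \citep{mittelstadt}.

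It is a familiar observation that dominance weakens as objectives are added \citep{ishibuchi}. For independent symmetric gradients, the first-order version of this effect follows from the formula of \citet{wendel}. Pairwise objectives lead instead to orderings of the groups, which \citet{cover} counted in the linear case. Our results concern global dominance on a nonconvex set. The closest idea to our upper bounds is the lower bound of \citet{montanari} on the information dimension of linear projections of a Gaussian point cloud. In our setting one coordinate is nonlinear, because it contains each group's optimal loss.

Our lower bound at $2N$ is related to low-rank recovery. \citet{eldar} show by dimension counting how many Gaussian measurements suffice to identify one matrix of rank $r$, or all of them. Necessity is delicate over the reals. \citet{xu} shows that the count for all matrices is tight over $\mathbb C$ and for special real dimensions, but not for all real dimensions. Other lower bounds use topological obstructions to embedding \citep{kech}. Theorem~\ref{thm:collide} concerns random measurements and needs no arithmetic condition on $d$ or $r$. Its proof uses the classical second moment method for hitting probabilities \citep{kahane}; see \citet{subag} for a second moment analysis of random polynomial systems on the sphere. We apply the method to an orbit of critical volume. Such orbits are minimal submanifolds \citep{hsiang}, so linear functions on them are Laplace eigenfunctions \citep{takahashi}, and one can argue for approximate normality as in \citet{meckes09}. We derive the identity that we need directly.

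\section{Problem Formulation}

Let $\Sym$ be the space of real symmetric $d\times d$ matrices, with $\ip AB=\tr(AB)$. The Frobenius and spectral norms are $\fro{\cdot}$ and $\|\cdot\|$. Throughout, $1\le r\le d/2$ and $k\ge2$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\subsection{Pareto fair PCA}

We identify a subspace with orthonormal basis $U\in\R^{d\times r}$ with its projection $P=UU^\top$. These projections form a compact manifold $\cP$ of dimension $N$. Group $i$ has data matrix $X_i$ and covariance $A_i=X_i^\top X_i$. Its reconstruction loss is $\cL_i(P)=\fro{X_i-X_iP}^2=\tr A_i-\ip{A_i}P$, and the total loss is $\cL=\sum_i\cL_i$. The next two definitions are those of \citet{kamani}.

\begin{definition}[Disparity Errors]
The disparity error of group $i$ and the pairwise disparity error of groups $i,j$ are
\[
\cE_i(P)=\cL_i(P)-\min_{Q\in\cP}\cL_i(Q)=\max_{Q\in\cP}\ip{A_i}{Q-P},
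\qquad \Delta_{i,j}(P)=\cE_i(P)-\cE_j(P).
\]
\end{definition}

\begin{definition}[Pareto Fair Subspace]
Let $\psi(z)$ be a strictly increasing function of $|z|$, such as $|z|$ or $z^2/2$, and consider the objectives
\begin{equation}\label{eq:obj}
\big[\cL(P),\ \psi(\Delta_{1,2}(P)),\ \ldots,\ \psi(\Delta_{k-1,k}(P))\big].
\end{equation}
A subspace $P'$ dominates $P$ if no objective is larger at $P'$ and at least one is smaller. A subspace is Pareto fair if it is not dominated.
\end{definition}

Dominance does not depend on the choice of such a $\psi$. It is also unaffected by a regularizer $\alpha\fro U^2$, which is constant on $\cP$.

\subsection{Random groups}\label{sec:model}

A random $G\in\Sym$ is standard Gaussian if $\ip GY\sim\mathcal N(0,\fro Y^2)$ for all $Y\in\Sym$.

\begin{definition}[Gaussian Groups]
The groups are Gaussian with mean $\Sigma\in\Sym$ if $A_i=\Sigma+G_i$, where $G_1,\ldots,G_k$ are independent and standard Gaussian.
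\end{definition}

Multiplying all $A_i$ by a positive constant does not affect dominance, so the unit noise level is only a normalization. Adding a multiple of the identity changes no $\cE_i$ and shifts $\cL$ by a constant. The $A_i$ can therefore be made positive semidefinite, and we suppress this shift. Up to these two operations, $\Sigma=0$ is the large-sample limit of equal-sized groups drawn from one isotropic normal population.

Fair PCA is of interest when the groups prefer different subspaces. Let $P^*(A)$ be the projection onto the top $r$ eigenvectors of a matrix $A$ with distinct eigenvalues.

\begin{definition}[Heterogeneity]
Gaussian groups with mean $\Sigma$ are heterogeneous if
\[
\Pr\big[\ip{P^*(\Sigma+G)}P>r/3\big]\le 1/N\qquad\text{for every }P\in\cP .
\]
\end{definition}

This allows an arbitrarily strong shared signal, provided that it is spread over enough directions.

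\begin{lemma}[Sufficient Condition]\label{lem:het}
Suppose that every eigenvalue of $\Sigma_0$ has multiplicity at least $q\ge\max\{4r,C\log d\}$, and that $\fro{\Sigma-\Sigma_0}\le c\sqrt{qr}$. Then Gaussian groups with mean $\Sigma$ are heterogeneous.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:het}.
\end{proof}

\section{Rigid Subspaces}

In this section we identify the mechanism by which the frontier grows, and show that it does not depend on Gaussianity.

\subsection{Pairwise objectives and their limitations}

A first sign appears for every dataset. Multi-objective gradient descent measures stationarity by the element $\mathbf D$ of smallest norm in the convex hull of the gradients of~\eqref{eq:obj}. We take gradients along $\cP$.

\begin{lemma}[Near Stationarity]
Let $\psi(z)=z^2/2$. For any data and any $P$, if $\Delta_{a,b}(P)$ is the largest pairwise disparity error, then $\fro{\mathbf D}\le\fro{\nabla\psi(\Delta_{a,b})}/(k-1)^2$.
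\end{lemma}
\begin{proof}
If two groups tie, one gradient vanishes and $\mathbf D=0$. Otherwise let $g_1,\ldots,g_{k-1}>0$ be the consecutive gaps between the sorted errors, so that $\sum_jg_j=\Delta_{a,b}$. Average the gradients $g_j\nabla g_j$ with weights proportional to $1/g_j$. The result is $\nabla\Delta_{a,b}/\sum_jg_j^{-1}$, and $\sum_jg_j^{-1}\ge(k-1)^2/\Delta_{a,b}$.
\end{proof}

This bound is approximate and local. The following notion is exact and global.

\begin{definition}[Rigidity]
A subspace $P$ is rigid if for every $P'\ne P$ there are groups $i,j$ with $|\Delta_{i,j}(P')|>|\Delta_{i,j}(P)|$.
\end{definition}

A rigid subspace is Pareto fair whatever its loss. Moreover, a method that moves on $\cP$ without increasing any objective can never leave it.

A \emph{secant direction} at $P$ is a matrix $V=(P'-P)/\fro{P'-P}$ with $P'\in\cP\setminus\{P\}$. A subset of the plane is a \emph{chain} if $(x-x')(z-z')\ge0$ for any two of its points $(x,z)$ and $(x',z')$.

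\begin{lemma}[Chain Condition]\label{lem:chain}
If $P$ is not rigid, then for some secant direction $V$ at $P$ the $k$ points $(\cE_i(P),\ip{A_i}V)$ form a chain.
\end{lemma}
\begin{proof}
For any two subspaces,
\begin{equation}\label{eq:diff}
\Delta_{i,j}(P)-\Delta_{i,j}(P')=\ip{A_i-A_j}{P'-P}.
\end{equation}
If $|\Delta_{i,j}(P')|\le|\Delta_{i,j}(P)|$, then the product of the left side with $\Delta_{i,j}(P)$ is nonnegative.
\end{proof}

Thus a dominating subspace must order the gains of all groups in the same way as their present errors. Making all gains positive is not enough.

\subsection{Collapse of the frontier}

\begin{theorem}[Collapse]\label{thm:any}
Let $A_1,\ldots,A_k$ be independent draws from a law with a density on $\Sym$. There are $a,b>0$, depending only on the law and on $r$, such that with probability at least $1-ae^{-bk}$ every subspace is rigid, and hence Pareto fair.
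\end{theorem}
\begin{proof}
See Appendix~\ref{app:any}.
\end{proof}

The theorem applies, for instance, when each group consists of $n\ge d$ independent samples from one population with a density. A sensitive feature that is unrelated to the data can therefore cause the collapse, if it takes enough values.

\section{Sharp Thresholds}

We now determine how many groups are needed, first for one subspace and then for all of them.

\subsection{A given subspace}

\begin{theorem}[First Threshold]\label{thm:one}
Fix $P\in\cP$ and let the groups be Gaussian.
\begin{itemize}
\item[(a)] If $k\le N$, then $P$ is almost surely not Pareto fair.
\item[(b)] If the groups are heterogeneous, $N\ge C$ and $k\ge(1+C/\log N)N$, then $P$ is rigid, and hence Pareto fair, with probability at least $1-2e^{-k}$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (b) is proved in Appendix~\ref{app:upper} and part (a) in Appendix~\ref{app:lower}.
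\end{proof}

By Fubini's theorem, the same holds for a random $P$ independent of the data. Just above $N$ groups, a random initialization is already globally Pareto optimal.

\begin{remark}
Heterogeneity cannot simply be dropped. Let $\Sigma=\beta Q$ with $Q\in\cP$. Since $\ip Q{Q'-Q}=-\fro{Q'-Q}^2/2$ for $Q'\in\cP$, we have $0\le\cE_i(Q)\le\fro{G_i}^2/(2\beta)$. Fix $d,k$ and $P\neq Q$, and let $\beta\to\infty$. Then $\Delta_{i,j}(Q)\to0$ and $\cL(P)-\cL(Q)\to\infty$, while $\Delta_{i,j}(P)\to\ip{G_i-G_j}{Q-P}\ne0$ almost surely. So $Q$ dominates $P$ with probability tending to one.
\end{remark}

\subsection{All subspaces}

Above the first threshold, dominated subspaces have exponentially small expected measure. They continue to exist until the number of groups has doubled.

\begin{theorem}[Second Threshold]\label{thm:all}
Let the groups be Gaussian.
\begin{itemize}
\item[(a)] Fix $\delta>0$. If $k\le(2-\delta)N$, then some subspace is not Pareto fair with probability tending to one as $d\to\infty$, uniformly in $r$, $k$ and $\Sigma$. If $r=o(d^{1/3})$, this holds for all $k\le2N-r$.
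\item[(b)] If the groups are heterogeneous, $N\ge C$ and $k\ge(2+C/\log N)N$, then with probability at least $1-2e^{-k}$ every subspace is rigid, and hence Pareto fair.
\end{itemize}
\end{theorem}
\begin{proof}
Part (b) is proved in Appendix~\ref{app:upper} and part (a) in Appendix~\ref{app:lower}.
\end{proof}

Both upper bounds come from one count. At resolution $1/N$, the $k$ points of Lemma~\ref{lem:chain} lie near a chain with probability at most $(C/N)^k$. At the same resolution there are $(CN)^N$ secant directions at a given $P$, and $(CN)^{2N}$ pairs $(P,V)$.

For part (a), we find two subspaces with exactly the same pairwise disparity errors. By~\eqref{eq:diff}, this is a question about linear measurements.

\begin{theorem}[Collisions]\label{thm:collide}
Let $H_1,\ldots,H_n\in\Sym$ be independent and standard Gaussian. Let $p$ be the probability that the map $P\mapsto(\ip{H_i}P)_{i\le n}$ is injective on $\cP$.
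\begin{itemize}
\item[(a)] For fixed $\delta>0$, we have $p\to0$ as $d\to\infty$, uniformly over $r\le d/2$ and $n\le(2-\delta)N$.
\item[(b)] If $n<2N-r$, then $p\le Cr^{3/2}d^{-1/2}$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:collide}.
\end{proof}

The constant $2$ is optimal. The secant directions form a set of dimension at most $2N$, so Whitney's projection argument gives $p=1$ for $n\ge2N+1$.

\subsection{Comparison with single disparity errors}

Kamani et al.\ also consider the objectives $[\cL,\psi(\cE_1),\ldots,\psi(\cE_k)]$. For these, a subspace that is better for every group always dominates.

Suppose first that $\Sigma=0$ and $r\le d/4$. The gradients of the $\cE_i$ at a fixed $P$ are independent standard Gaussian vectors in dimension $N$. By \citet{wendel}, they lie in an open half-space with probability $2^{1-k}\sum_{j<N}\binom{k-1}j$, which tends to one for $k\le(2-\delta)N$. So in the middle row of Table~\ref{tab}, a given subspace is typically Pareto fair for~\eqref{eq:obj} even though a small rotation helps every group. With a shared signal the difference is much larger.

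\begin{corollary}\label{cor}
Let $r\le d/8$ and $k=3N$, and let $\Pi$ be a projection of rank $\lfloor d/2\rfloor$. Set $A_i=d\,\Pi+G_i+tI\succeq0$, where $t=\max_i\|G_i\|$. With probability tending to one as $d\to\infty$, every subspace is Pareto fair, and for every group $i$,
\[
\frac{\ip{A_i}P}{\max_{Q\in\cP}\ip{A_i}Q}=
\begin{cases}1-O(d^{-1/2})&\text{for all $P$ with }\Pi P=P,\\ O(d^{-1/2})&\text{for all $P$ with }\Pi P=0.\end{cases}
\]
\end{corollary}
\begin{proof}
Lemma~\ref{lem:het} and Theorem~\ref{thm:all}(b) give the first claim. Also $t\le C\sqrt d$ with probability at least $1-ke^{-d}$, and $d\,\Pi\preceq A_i\preceq d\,\Pi+2tI$.
\end{proof}

\section{Conclusion}

With one objective for each pair of groups, Pareto fairness eventually accepts every subspace. For heterogeneous Gaussian groups, it accepts almost all of them from about $r(d-r)$ groups on, and all of them from about $2r(d-r)$ groups on. In these regimes a fair PCA method needs a guarantee beyond Pareto optimality, such as a bound on its loss or on its largest disparity error. The thresholds are asymptotic and make no prediction for benchmarks with a handful of groups.

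Three questions remain open. We do not know the true width of either transition. We have not proved sharp thresholds for sample covariances of small groups, to which only Theorem~\ref{thm:any} applies, and only when they have a density. Finally, it would be interesting to follow the thresholds as an eigengap opens in $\Sigma$ and heterogeneity is lost.

\appendix

\section{Proof of Lemma~\ref{lem:het}}\label{app:het}

We use the following concentration inequality \citep[Theorem 5.17]{meckes19}. Let $O$ be Haar distributed on a product of groups $SO(q_a)$ with all $q_a\ge q\ge3$, and let $f$ be $L$-Lipschitz in the Frobenius norm. Then, for $t>0$,
\begin{equation}\label{eq:conc}
\Pr[f(O)\ge\E f+t]\le\exp(-cqt^2/L^2).
\end{equation}

Let $O$ rotate the eigenspaces of $\Sigma_0$ independently and uniformly. The law of $P^*(\Sigma_0+G)$ is invariant under conjugation by $O$. If $\Pi_a$ are the projections onto these eigenspaces, then for any $Q\in\cP$,
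\[
\E\,OQO^\top=\sum_a\frac{\ip{\Pi_a}Q}{\tr\Pi_a}\,\Pi_a\preceq\frac rq\,I\preceq\frac14 I .
\]
So $\ip{OQO^\top}P$ has mean at most $r/4$, and it is $2\sqrt r$-Lipschitz in $O$. By~\eqref{eq:conc} with $t=r/12$, the event $\ip{P^*(\Sigma_0+G)}P>r/3$ has probability at most $e^{-c_1qr}$, with $c_1>0$ absolute.

The likelihood ratio of $\Sigma+G$ to $\Sigma_0+G$ has second moment $\exp\fro{\Sigma-\Sigma_0}^2$. By Cauchy--Schwarz, the same event for $\Sigma$ has probability at most
\[
\exp\big(\fro{\Sigma-\Sigma_0}^2/2-c_1qr/2\big)\le e^{-c_1qr/4}\le d^{-2}\le1/N,
\]
for suitable $c$ and $C$ in the statement. \qed

\section{Proof of Theorem~\ref{thm:any}}\label{app:any}

Let $\mathcal K$ be the compact set of pairs $(P,V)\in\cP\times\Sym$ with $\fro V=1$. For such a pair define
\[
f_{P,V}(A)=\Big(\max_{Q\in\cP}\ip A{Q-P},\ \ip AV\Big).
\]
On the open set of matrices with distinct eigenvalues, which has full measure, this map is smooth. Its components have gradients $P^*(A)-P$ and $V$. These are dependent only if $P^*(A)$ lies on the line $P+\R V$. That line meets $\cP$ in at most two points, since $\cP$ lies on a sphere. For each $Q\in\cP$, the equality $P^*(A)=Q$ forces $A$ into the proper subspace of matrices commuting with $Q$. Hence $f_{P,V}$ is a submersion almost everywhere, and $f_{P,V}(A_1)$ has a density in the plane.

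A closed chain has area zero, because it meets each line $x+z=\mathrm{const}$ at most once. The closure of a chain is a chain. So there are $B,B'$ in the support of the law whose images under $f_{P,V}$ do not form a chain. This is a strict inequality. It therefore persists when $(P,V)$, $B$ and $B'$ vary in small open neighborhoods.

Cover $\mathcal K$ by finitely many of these neighborhoods. This gives a finite list of open subsets of $\Sym$, each of positive probability. If each of them contains some $A_i$, then the points $f_{P,V}(A_i)$ form a chain for no $(P,V)\in\mathcal K$, and every subspace is rigid by Lemma~\ref{lem:chain}. The probability that some set in the list is missed is at most $ae^{-bk}$. \qed

\section{Proof of Theorems~\ref{thm:one}(b) and~\ref{thm:all}(b)}\label{app:upper}

Let $\mathcal T$ be the set of pairs $(P,V)$ such that $V$ is a secant direction at $P$. We need a net for $\mathcal T$, a bound on the error made in passing to the net, and an anti-concentration bound at each of its points.

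\begin{lemma}[Nets]\label{lem:net}
For each $P$, the secant directions at $P$ contain a $C/N$-net in the Frobenius norm of size at most $(CN)^N$. There is also a set of at most $(CN)^{2N}$ pairs $(\tilde P,\tilde V)\in\mathcal T$ such that every $(P,V)\in\mathcal T$ satisfies $\fro{P-\tilde P}\le C\sqrt r/N$ and $\fro{V-\tilde V}\le C/N$ for one of them.
\end{lemma}
\begin{proof}
By rotation, it suffices to prove the first claim at $P_0=\mathrm{diag}(I_r,0)$. For $B\in\R^{(d-r)\times r}$ put
\[
\Omega_B=\begin{pmatrix}0&-B^\top\\B&0\end{pmatrix},\qquad O_B=e^{\Omega_B},\qquad P_B=O_BP_0O_B^\top .
\]
Every subspace is $P_B$ for some $B$ with $\|B\|\le\pi/2$, and we consider only such $B$. The singular values $\theta_a$ of $B$ are the principal angles, so $\fro{P_B-P_0}^2=2\sum_a\sin^2\theta_a\ge(8/\pi^2)\fro B^2$. The exponential is $1$-Lipschitz on skew-symmetric matrices in both norms. Hence the secant directions $V_B=(P_B-P_0)/\fro{P_B-P_0}$ satisfy
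\[
\fro{V_B-V_{B'}}\le C\fro{B-B'}/\fro B .
\]
Also $\fro{P_B-P_0-[\Omega_B,P_0]}\le C\fro B^2$ and $\fro{[\Omega_B,P_0]}=\sqrt2\fro B$. So if $0<\fro B<1/N$, rescaling $B$ to Frobenius norm $1/N$ changes $V_B$ by at most $C/N$. Split the remaining range $1/N\le\fro B\le\pi\sqrt r/2$ into $O(\log(2N))$ shells $t\le\fro B\le2t$. By a volume bound, each shell contains a $t/N$-net of size at most $(1+4N)^N$. This proves the first claim.

Every pair in $\mathcal T$ has the form $(O_BP_0O_B^\top,O_BV_0O_B^\top)$, with $V_0$ a secant direction at $P_0$. Approximate $V_0$ as above. Approximate $B$ within $1/N$ in the \emph{spectral} norm, using a net of size at most $(1+\pi N)^N$. Replacing $O_B$ by its approximation changes $O_BYO_B^\top$ by at most $2\fro Y/N$ in Frobenius norm, for any $Y$. The second claim follows.
\end{proof}

\begin{lemma}[Low-Rank Errors]\label{lem:rip}
If $k\ge N$, then with probability at least $1-e^{-k}$, all $Y\in\Sym$ of rank at most $4r$ satisfy $\sum_i|\ip{G_i}Y|\le Ck\fro Y$.
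\end{lemma}
\begin{proof}
Let $S$ be the supremum of $(\sum_i\ip{G_i}Y^2)^{1/2}$ over such $Y$ with $\fro Y=1$. Chevet's inequality and the bound $\E\|G_1\|\le C\sqrt d$ \citep[see][]{vershynin} give
\[
\E S\le\sqrt k+\E\sup_Y\ip{G_1}Y\le\sqrt k+2\sqrt r\,\E\|G_1\|\le C\sqrt k,
\]
since $rd\le2N$. As $S$ is $1$-Lipschitz in $(G_1,\ldots,G_k)$, Gaussian concentration gives $\Pr[S>\E S+\sqrt{2k}]\le e^{-k}$. Now apply Cauchy--Schwarz.
\end{proof}

\begin{lemma}[Anti-Concentration]\label{lem:anti}
Let the groups be heterogeneous and let $(P,V)\in\mathcal T$. Put $X=\cE_1(P)/\sqrt r$ and $Z=\ip{G_1}V$. There are deterministic nondecreasing $1$-Lipschitz maps $F_1,F_2:\R\to[0,1]$ such that every measurable $h:[0,1]^2\to[0,1]$ satisfies
\[
\E\,h(F_1(X),F_2(Z))\le17\int_{[0,1]^2}h+\frac2N .
\]
\end{lemma}
\begin{proof}
Let $V$ point from $P$ to $P'$, and put $H=(P+P')/\fro{P+P'}$. Then $\ip HV=0$, since $\fro P=\fro{P'}$. Write $G_1=G^0+zV+tH$, where $z,t$ are standard normal and $G^0,z,t$ are independent. The function
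\[
X(G^0,z,t)=\max_{Q\in\cP}\ip{\Sigma+G_1}{Q-P}/\sqrt r
\]
is convex and $\sqrt2$-Lipschitz in $G_1$.

Call the outcome good if $A_1$ has distinct eigenvalues and $P^*=P^*(A_1)$ satisfies $\ip{P^*}P\le r/3$ and $\ip{P^*}{P'}\le r/3$. This has probability at least $1-2/N$. For a good outcome,
\[
\partial_tX=\frac{\ip{P^*-P}{P+P'}}{\sqrt r\,\fro{P+P'}}\le-\frac16,
\]
because the numerator is at most $2r/3-r$ and the denominator is at most $2r$.

Fix $G^0$ and $z$. By convexity, the values of $t$ at which the right derivative is at most $-1/6$ form an interval. On it, $X$ decreases at rate at least $1/6$. So, restricted to good outcomes, $X$ has conditional density at most $6e^{-t^2/2}/\sqrt{2\pi}$ at $x=X(G^0,z,t)$.

Put $X^0=X(G^0,0,0)$. The Lipschitz bound gives $(x-X^0)^2\le2(z^2+t^2)$, so
\[
(z^2+t^2)/2\ge z^2/4+(x-X^0)^2/8 .
\]
Restricted to good outcomes, $(X,Z)$ therefore has density at most
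\[
\frac6{2\pi}\,e^{-z^2/4}\,\E e^{-(x-X^0)^2/8}=12\sqrt2\,f_1(x)f_2(z).
\]
Here $f_1$ is the density of $X^0$ plus an independent $\mathcal N(0,4)$ variable, and $f_2$ is the density of $\mathcal N(0,2)$. Both are bounded by $1$. Their distribution functions $F_1,F_2$ map the product law to the uniform law on the square, and $12\sqrt2<17$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:one}(b) and~\ref{thm:all}(b)]
Let $\ell=1$ for the first theorem and $\ell=2$ for the second. Take the corresponding net of Lemma~\ref{lem:net}, of size at most $(CN)^{\ell N}$, with $\tilde P=P$ when $\ell=1$. For each net point $(\tilde P,\tilde V)$, take the maps of Lemma~\ref{lem:anti} and define the independent points
\[
\omega_i=\big(F_1(\cE_i(\tilde P)/\sqrt r),\ F_2(\ip{G_i}{\tilde V})\big)\in[0,1]^2 .
\]
Divide the square into an $N\times N$ grid. A \emph{staircase} is a union of $2N-1$ closed cells leading from the lower left cell to the upper right cell by steps up or right. There are at most $4^N$ staircases, and every finite chain in the square lies in one. Distances in the plane are in the $\ell_1$ norm.

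Assume the event of Lemma~\ref{lem:rip}, and suppose that $P$ is not rigid. Take $V$ from Lemma~\ref{lem:chain} and a nearby net point $(\tilde P,\tilde V)$. A translate of a chain is a chain, so the points
\[
\Big(\frac{\cE_i(P)+\ip\Sigma{P-\tilde P}}{\sqrt r},\ \ip{G_i}V\Big)
=\Big(\frac{\cE_i(\tilde P)}{\sqrt r},\ \ip{G_i}{\tilde V}\Big)
+\Big(\frac{\ip{G_i}{\tilde P-P}}{\sqrt r},\ \ip{G_i}{V-\tilde V}\Big)
\]
form a chain. The last term does not involve $\Sigma$. By Lemma~\ref{lem:rip}, its norms sum over $i$ to at most $Ck/N$. The map $(F_1,F_2)$ preserves chains and does not increase distances. Hence some staircase $\Gamma$ satisfies
\begin{equation}\label{eq:near}
\sum_{i=1}^k\mathrm{dist}(\omega_i,\Gamma)\le Ck/N .
\end{equation}

Now fix the net point and $\Gamma$. For a single cell, the integral of $e^{-N\,\mathrm{dist}(\cdot,\,\mathrm{cell})}$ over the plane is $9/N^2$. Lemma~\ref{lem:anti} gives
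\[
\E\,e^{-N\,\mathrm{dist}(\omega_i,\Gamma)}\le17\cdot2N\cdot\frac9{N^2}+\frac2N=\frac{308}N .
\]
By independence and Markov's inequality, \eqref{eq:near} has probability at most $e^{Ck}(308/N)^k$. For $k\ge\ell N$, the union over net points and staircases has probability at most
\[
4^N(CN)^{\ell N}e^{Ck}(308/N)^k\le e^{C_1k}N^{\ell N-k},
\]
with $C_1$ absolute. This is at most $e^{-k}$ if $\log N\ge2(C_1+1)$ and $k\ge\ell N\big(1+2(C_1+1)/\log N\big)$. Adding the failure probability of Lemma~\ref{lem:rip} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:collide}}\label{app:collide}

We may assume $d\ge4$. The traceless matrices in $\Sym$ form a space of dimension $M=d(d+1)/2-1$. Put $m=2N-r$, and note that $M-m\ge d/2+r-1\ge2$. In both parts we may assume $n<m$, so that $M\ge n+3$. The kernel of the measurements within the traceless matrices is a uniformly random subspace of codimension $n$. We show that it meets a suitable orbit of differences of projections.

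\paragraph{Step 1: choice of the orbit.}
For $0<s_1<\cdots<s_r$, let $\lambda\in\R^d$ have entries $\pm s_1,\ldots,\pm s_r$ and $d-2r$ zeros. The set $\mathcal I=\{(a,b):a<b,\ \lambda_a\ne\lambda_b\}$ has $\binom{2r}2+2r(d-2r)=m$ elements. Choose $s$ to maximize
\[
\sum_{(a,b)\in\mathcal I}\log|\lambda_a-\lambda_b|-\frac m2\sum_a\lambda_a^2 .
\]
A maximizer exists, since this function tends to $-\infty$ at the boundary of the domain and at infinity. At the maximizer,
\begin{equation}\label{eq:balance}
\sum_{b:\,\lambda_b\ne\lambda_a}\frac1{\lambda_a-\lambda_b}=m\lambda_a\qquad\text{for all }a .
\end{equation}
Indeed, by symmetry of the spectrum both sides change sign when $\lambda_a$ is replaced by $-\lambda_a$. This settles $\lambda_a=0$. For $\lambda_a=s_j$, it shows that the derivative in $s_j$ is twice the difference of the two sides. Multiplying~\eqref{eq:balance} by $\lambda_a$ and summing gives $\sum_a\lambda_a^2=1$.

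Let $\Lambda=\mathrm{diag}(\lambda)$ and $\mathcal O=\{O\Lambda O^\top:O\in SO(d)\}$, with invariant probability measure $\nu$. Each $W\in\mathcal O$ is traceless and has unit norm. It is also a difference of two distinct elements of $\cP$. To see this, write $W=\sum_js_j(f_jf_j^\top-g_jg_j^\top)$ with orthonormal vectors $f_j,g_j$, and choose $\theta_j$ with $\cos2\theta_j=s_j$. Then $W=\sum_ju_ju_j^\top-\sum_jv_jv_j^\top$, where
\[
u_j=f_j\cos\theta_j+g_j\sin\theta_j,\qquad v_j=f_j\sin\theta_j+g_j\cos\theta_j .
\]
So injectivity fails whenever the kernel meets $\mathcal O$.

\paragraph{Step 2: moments of the overlap.}
Let $W\sim\nu$, and put $\rho=\ip\Lambda W$ and $T=2\sum_{(a,b)\in\mathcal I}W_{ab}^2$. By invariance, $\rho$ has the law of the inner product of two independent draws from $\nu$. By Cauchy--Schwarz, $T\le1-\sum_aW_{aa}^2\le1-\rho^2$.

For $(a,b)\in\mathcal I$, let $J=e_ae_b^\top-e_be_a^\top$ and $\rho(t)=\ip{e^{tJ}\Lambda e^{-tJ}}W$. Then
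\[
\rho'(0)=-2(\lambda_a-\lambda_b)W_{ab},\qquad \rho''(0)=-2(\lambda_a-\lambda_b)(W_{aa}-W_{bb}).
\]
For a polynomial $\phi$, the expectation $\E\phi(\rho(t))$ does not depend on $t$. Differentiating twice at zero gives
\[
\E\big[2W_{ab}^2\,\phi''(\rho)\big]=\E\Big[\frac{W_{aa}-W_{bb}}{\lambda_a-\lambda_b}\,\phi'(\rho)\Big].
\]
Summing over $\mathcal I$ and using~\eqref{eq:balance} yields $\E[T\phi''(\rho)]=m\,\E[\rho\phi'(\rho)]$. In particular,
\begin{equation}\label{eq:stein}
m\,\E\rho^{2j}=(2j-1)\,\E[T\rho^{2j-2}],\qquad j\ge1 .
\end{equation}
Since $T\le1-\rho^2$, we get $(m+2j-1)\E\rho^{2j}\le(2j-1)\E\rho^{2j-2}$. The group $SO(d)$ acts irreducibly on traceless symmetric matrices, so $W$ is isotropic in that space and $\E\rho^2=1/M$. Therefore $\E T=m/M$, and for $j\ge1$,
\begin{equation}\label{eq:mom}
\E\rho^{2j}\le\frac{m+1}M\,\mu_j\le\mu_j,\qquad \mu_j=\prod_{i=0}^{j-1}\frac{2i+1}{m+1+2i}.
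\end{equation}

\paragraph{Step 3: the second moment bound.}
Identify the traceless matrices with $\R^M$. The kernel has the law of $\ker R$, where $R$ consists of $n$ rows of a Haar orthogonal $M\times M$ matrix. Put
\[
\gamma_M=\pi^{-n/2}\,\Gamma(M/2)/\Gamma((M-n)/2).
\]
For orthonormal $v,w\in\R^M$, the vector $y=Rv$ and the matrix $Y=(Rv,Rw)$ have densities
\[
\gamma_M(1-\|y\|^2)^{(M-n-2)/2}\qquad\text{and}\qquad\gamma_M\gamma_{M-1}\det(I_2-Y^\top Y)^{(M-n-3)/2}
\]
on $\|y\|<1$ and $\|Y\|<1$ respectively \citep[Chapter 7]{eaton}. The second density is at most $\gamma_M\gamma_{M-1}$. By a linear change of variables, for unit vectors $v,v'$ with inner product $t\in(-1,1)$, the pair $(Rv,Rv')$ has density at most $\gamma_M\gamma_{M-1}(1-t^2)^{-n/2}$.

Let $S_\epsilon=\nu\{v:\|Rv\|\le\epsilon\}$, and let $b_\epsilon$ be the volume of the $\epsilon$-ball in $\R^n$. Then $\E S_\epsilon/b_\epsilon\to\gamma_M$ as $\epsilon\to0$, and
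\[
\E S_\epsilon^2\le\gamma_M\gamma_{M-1}b_\epsilon^2\,K,\qquad K=\E(1-\rho^2)^{-n/2}.
\]
We have $\Pr[\min_{v\in\mathcal O}\|Rv\|\le\epsilon]\ge\Pr[S_\epsilon>0]\ge(\E S_\epsilon)^2/\E S_\epsilon^2$. Since $\mathcal O$ is compact, letting $\epsilon\to0$ gives
\begin{equation}\label{eq:hit}
1-p\ \ge\ \Pr[\ker R\cap\mathcal O\ne\emptyset]\ \ge\ \frac{\gamma_M}{\gamma_{M-1}K}.
\end{equation}
We estimate $K$ through the series
\begin{equation}\label{eq:series}
K=\sum_{j\ge0}\Big(\prod_{i=0}^{j-1}\frac{n+2i}{2i+2}\Big)\E\rho^{2j}.
\end{equation}

\paragraph{Step 4: proof of (a).}
Take any sequence of admissible parameters with $d\to\infty$. Since $m/N=2-1/(d-r)\to2$, we may pass to a subsequence on which $n/m\to\alpha<1$ and $m/M\to\beta\in[0,1]$. It suffices to show that $p\to0$ along it.

As a function of $O$, where $W=O\Lambda O^\top$, the variable $T$ is $4$-Lipschitz. So $\mathrm{Var}\,T\le C/d$ by~\eqref{eq:conc}. In~\eqref{eq:stein}, replace $T$ by its mean and bound the error by Cauchy--Schwarz and~\eqref{eq:mom}. For fixed $j$ this gives
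\[
m^j\,\E\rho^{2j}=(2j-1)\frac mM\,m^{j-1}\E\rho^{2j-2}+O_j(d^{-1/2}).
\]
By induction $m^j\E\rho^{2j}\to(2j-1)!!\,\beta^j$. So the $j$th term of~\eqref{eq:series} tends to $\frac{(2j-1)!!}{2^jj!}(\alpha\beta)^j$.

By~\eqref{eq:mom}, the $j$th term is at most $w_j=\prod_{i<j}\frac{n+2i}{m+1+2i}$. These numbers satisfy
\[
(m-1-n)w_j=(m-1+2j)w_j-(m+1+2j)w_{j+1}.
\]
Telescoping, for fixed $j_0$ and large $d$,
\[
\sum_{j\ge j_0}w_j\le\frac{m-1+2j_0}{m-1-n}\,w_{j_0}\longrightarrow\frac{\alpha^{j_0}}{1-\alpha}.
\]
We may therefore pass to the limit term by term, and $K\to(1-\alpha\beta)^{-1/2}$. On the other hand, $\Gamma(x+\frac12)/\Gamma(x)\sim\sqrt x$ gives
\[
\frac{\gamma_M}{\gamma_{M-1}}\sim\sqrt{\frac M{M-n}}\longrightarrow(1-\alpha\beta)^{-1/2}.
\]
So the right side of~\eqref{eq:hit} tends to one.

\paragraph{Step 5: proof of (b).}
Log-convexity of $\Gamma$ gives $\gamma_M\ge\gamma_{M-1}$, so $p\le1-1/K\le K-1$. The $\mu_j$ are the even moments of the density proportional to $(1-t^2)^{(m-2)/2}$ on $[-1,1]$. By~\eqref{eq:mom}, \eqref{eq:series} and $n\le m-1$,
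\[
K-1\le\frac{m+1}M\cdot\frac{\int_{-1}^1(1-t^2)^{-1/2}\,dt}{\int_{-1}^1(1-t^2)^{(m-2)/2}\,dt}\le\frac{Cm^{3/2}}M\le Cr^{3/2}d^{-1/2}.
\]
This completes the proof. \qed

\section{Proof of Theorems~\ref{thm:one}(a) and~\ref{thm:all}(a)}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:one}(a)]
The tangent space of $\cP$ at $P$ has dimension $N\ge k$. The projections of $A_1,\ldots,A_k$ onto it are almost surely linearly independent. Then $(\cE_1,\ldots,\cE_k):\cP\to\R^k$ is a submersion at $P$, so its image contains a neighborhood of its value there. For small $\epsilon>0$, some $P'$ thus has $\cE_i(P')=\cE_i(P)-\epsilon$ for all $i$. It has the same pairwise disparity errors as $P$ and a smaller total loss.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(a)]
An orthogonal change of variables maps $(G_1,\ldots,G_k)$ to independent standard Gaussian matrices $(H_0,H_1,\ldots,H_{k-1})$. We choose it so that $H_0=k^{-1/2}\sum_iG_i$. Every difference $G_i-G_j$ is then a linear combination of $H_1,\ldots,H_{k-1}$.

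Apply Theorem~\ref{thm:collide} with $n=k-1$. With probability tending to one, there are $P\ne P'$ with $\ip{H_i}{P'-P}=0$ for $1\le i\le k-1$. Condition on $H_1,\ldots,H_{k-1}$ and fix such a pair. By~\eqref{eq:diff}, the two subspaces have the same pairwise disparity errors, whatever the value of $H_0$. Finally,
\[
\cL(P)-\cL(P')=\ip{k\Sigma+\sqrt k\,H_0}{P'-P}
\]
is a nondegenerate Gaussian variable, so it is almost surely nonzero. One of the two subspaces therefore dominates the other.
\end{proof}

\end{document}
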